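\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{booktabs,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{leftmargin=*,topsep=3pt,itemsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bw}{\bm w}
\newcommand{\bq}{\bm q}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DEC}{\mathrm{DEC}}
\newcommand{\VCH}{\mathrm{VCH}}
\newcommand{\GAP}{\mathrm{GAP}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}
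\newcommand{\ind}{\mathbf 1}

\title{Pay-on-Use Vouchers in Complementary Allocation:\\ Sharp Welfare Bounds without a Clearing Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agency that sees one coordinate of a person's needs may pay for help that goes unused, because another need remains binding. \citet{essaidi} showed that, with $m$ agencies and Leontief utility, local decisions can lose a factor $\Omega(\max\{m,1/\OPT\})$ of the optimal welfare $\OPT$. The remedy proposed there is a clearing rule that reads a report from every agency. We ask what happens when there is no clearing rule but \emph{unused help is not charged}. Each agency issues a voucher from its own observation, and the recipient redeems only the useful part. Supplies hold in expectation, and agencies cooperate.

We determine the worst-case loss, including its leading constant. Over instances with $\OPT\ge e^{-L}$, as $n=\min\{m,L\}\to\infty$, it is
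\[(1+o(1))\,\frac{m\,\gamma(L/m)}{\ln n}\]
for an explicit function $\gamma$. This is asymptotic to $L/\ln L$ when $L\ll m$. It saturates at $m/(e\ln m)$ exactly when $L/m$ reaches $0.6578\ldots$, the entropy of a coin with bias $1/e$.

We then allow $b$ rounds, each revealing only the lowest quote and who made it. The loss becomes $\Theta(1+n/(b+\ln n))$. When the number of agencies is unrestricted we find the leading constant uniformly in $b$. In that case a fixed ratio $\rho>1$ takes $(1+o(1))L/(\rho-1-\ln\rho)$ rounds. Independent lotteries attain this bound, and each agency can tune its lottery from its own spending. The protocols for bounded $m$ use a shared seed and the population distribution. The lower bounds hold against all adaptive randomized protocols of this form, even with binary baselines and equal supplies.

\begin{center}\itshape
Refunds alone make the loss sublogarithmic in $1/\OPT$;\\
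logarithmically many appeals make it constant.
\end{center}
\end{abstract}

\section{Introduction}

A training agency that buys a course for a client has spent its budget, even if the client cannot attend for lack of child care. Had it issued a voucher, the money would still be available for someone else. The agency needs no child-care records to obtain this saving. When resources are complements, the recipient's own take-up filters out help that would have been wasted.

We measure this effect in the model of \citet{essaidi}. A person has baseline access $\bw\in[0,1]^m$ to $m$ resources. Agency $j$ sees $w_j$ alone and may add a top-up $x_j$ from a limited supply. Utility is $u=\min_j(w_j+x_j)$, capped at one. The local benchmark $\DEC$ of that paper charges agency $j$ the whole of $x_j$, although only $(u-w_j)_+$ contributes to utility. We keep the observations local and charge only the part that contributes.

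This change defeats all three hard families of \citet{essaidi}. In each, let one agency offer nothing and let the others offer a full top-up. On the balanced family, any choice of that agency yields $(1-1/m)\OPT$. On the scarce-complement and equal-revenue families, choosing the agency with the least supply yields $\OPT$ itself. These examples therefore do not separate the cost of waste from the cost of not knowing a person's other needs. We ask: \textbf{\emph{how much welfare does local information cost when nothing is wasted?}}

\paragraph{Note on what can still go wrong.}
Every redeemed unit is useful, but units are not equally productive. Serving a person with $100$ deficits uses ten times the resources needed for a person with $10$. A planner serves the cheaper case first. An agency that sees one deficit cannot tell which case it faces. Our results quantify this remaining loss.

\subsection{Results}

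The table gives the worst ratio of $\OPT$ to the best voucher welfare, over instances with $m$ agencies and $\OPT\ge e^{-L}$. Here $n=\min\{m,L\}$, the function $\gamma$ is defined in \eqref{eq:gamma}, and $g$ is the inverse of $x\mapsto x-1-\ln x$ on $[1,\infty)$. Each entry is both an upper and a lower bound.

\begin{center}\small
\renewcommand{\arraystretch}{2}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Rounds}&\textbf{Range}&\textbf{Worst-case ratio}&\textbf{Statement}\\
\midrule
$1$&$n\to\infty$&$(1+o(1))\dfrac{m\,\gamma(L/m)}{\ln n}$&Theorem~\ref{thm:one}\\
$b$&$m$ unrestricted, $L\to\infty$&$(1+o(1))\dfrac{g(L/b)}{g((\ln L)/b)}$&Theorems~\ref{thm:lottery}, \ref{thm:lower}\\
$b$&all $m,L\ge2$&$\Theta\Bigl(1+\dfrac{n}{b+\ln n}\Bigr)$&Theorem~\ref{thm:all}\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Refunds reduce the dependence on $1/\OPT$ exponentially.}
Without refunds the ratio can be of order $e^L$, and it is unbounded in $m$ even for constant $L$. With refunds it is at most $(1+o(1))L/\ln L$ for every $m$. This is asymptotically smaller than the ratio $\Theta(L)$ of single-threshold referrals, which have the help of a clearing rule. When $\OPT$ may be arbitrarily small, however, the ratio is $(1+o(1))m/(e\ln m)$. Almost all of the linear loss in $m$ then survives.

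\paragraph{Independent lotteries are optimal when agencies are many.}
Let each agency refuse applicants at random, just often enough to stay within its supply. A person with many deficits must win many lotteries, so expensive cases are screened out although nobody identifies them. Every such equilibrium has ratio at most $(1+o(1))L/\ln L$. In the worst case, shared randomness and full knowledge of the population do not improve even the leading constant.

\paragraph{Appeals close the gap at an exact rate.}
Now let each agency draw a Poisson number of objections, and let the applicant have $b-1$ objections overturned. With $m$ unrestricted, this is asymptotically optimal among all $b$-round protocols, uniformly in $b$. The first $o(\ln L)$ appeals do not change the leading term. Half of the optimum takes about $3.26L$ rounds.

\subsection{Positioning and scope}

The closest work is \citet{essaidi}. We take from it the model, the referral sets $S^\mu$, and the device of hiding rare targets among common decoys. It proves ratio $4(1+\ln(2/\OPT))$ for one threshold and ratio $8$ for a ladder of thresholds. Both use a clearing rule that sees the joint report. To our knowledge the pay-on-use benchmark has not been studied.

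Several of our tools come from elsewhere. For $b=1$, the equilibrium of Section~\ref{sec:appeals} and its convex potential are those of the fluid limit of a loss network \citep{kelly}, in which links block independently. We bound its welfare, extend it to appeals, and prove that it is worst-case optimal. Guarantees for static policies in loss systems, such as those of \citet{elmachtoub}, let the policy depend on the customer's class, which our agencies cannot see. The idea that a few random minima carry information about a sum underlies the sketches of \citet{cohen} and \citet{cohenkaplan}. The update in Section~\ref{sec:learning} is the usual dual-gradient step of online allocation \citep{balseiro}. Our lower bounds use the change-of-measure method of sequential testing.

\paragraph{Information structure.}
Redemption is itself a channel, since an agency's bill depends on the lowest voucher. Our results are therefore consistent with the bit lower bounds of \citet{essaidi}. We treat the minimum as a primitive supplied by complementarity. The number of bits needed to compute an extremum is a separate question \citep{boyle}. Vouchers and single-threshold referrals are incomparable instance by instance. Vouchers solve the equal-revenue family, while one threshold reveals the whole type on our binary hard instances.

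\subsection{Organization}

Section~\ref{sec:model} defines the protocols and the tools for upper bounds. Section~\ref{sec:hard} builds the hard instances. Section~\ref{sec:one} treats one round, and Section~\ref{sec:appeals} treats several. Section~\ref{sec:learning} discusses learning and limitations. The proofs are in Appendix~\ref{app}.

\section{Model and voucher semantics}\label{sec:model}

An instance consists of $m\ge2$, a Borel distribution $F$ on $[0,1]^m$, and supplies $\bq\in[0,1]^m$. A supply above one could never be used. Agency $j$ observes coordinate $w_j$ of a type $\bw\sim F$. For a vector $p$ and a set $S\subseteq[m]$, write $p(S)=\sum_{j\in S}p_j$.

\subsection{Benchmarks and protocols}

The value $\OPT$ is the supremum of $\E\min_j(w_j+X_j(\bw))$ over measurable maps with $0\le X_j\le1-w_j$ and $\E X_j\le q_j$. The value $\DEC$ further requires that $X_j$ depend only on $w_j$.

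\begin{definition}[Voucher protocol]
A \emph{$b$-round voucher protocol} may depend on $(F,\bq)$ and on a shared seed $R$ independent of $\bw$. In each round, every agency $j$ quotes a real number. The quote is a measurable function of $w_j$, $R$, and the earlier announcements. After each of the first $b-1$ rounds, the lowest quote and the agency that made it are announced, with ties broken by index.

The quotes of round $b$ are \emph{vouchers} $c_j\in[w_j,1]$. The recipient obtains utility $u=\min_jc_j$, and agency $j$ pays $(u-w_j)_+$. The protocol is feasible if $\E(u-w_j)_+\le q_j$ for all $j$. Let $\VCH_b$ be the supremum of the welfare $\E u$ over feasible protocols.
\end{definition}

With $b=1$ nothing is announced before the agencies commit. We have
\[\DEC\le\VCH_1\le\VCH_2\le\dots\le\OPT.\]
For the first inequality take $c_j=w_j+X_j$. For the last take $X_j(\bw)=\E_R(u-w_j)_+$, which gives $w_j+X_j\ge\E_Ru$. Define
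\[\GAP_b(m,L)=\sup\Bigl\{\frac{\OPT}{\VCH_b}:\ m\text{ agencies},\ \OPT\ge e^{-L}\Bigr\}.\]
For $L=\infty$ the condition is $\OPT>0$. Put $\GAP_b(\infty,L)=\sup_m\GAP_b(m,L)$.

\subsection{Objections and prices}

Let $S^\mu(\bw)=\{j:w_j<\mu\}$ be the set of deficits at level $\mu$. Averaging over levels gives a probability distribution on subsets of $[m]$:
\[M(S)=\int_0^1\Prob[S^\mu(\bw)=S]\,d\mu.\]

\begin{lemma}[Price bound]\label{lem:price}
Let $p\in[0,\infty]^m$, with $p_j=\infty$ only if $q_j=0$. With the convention $\infty\cdot0=0$,
\[\OPT\le p\cdot\bq+\sum_SM(S)\,(1-p(S))_+.\]
\end{lemma}

All our protocols are \emph{objection rules}. Agency $j$ starts with $k_j\in\{0,1,\dots,\infty\}$ objections, where the random vector $k$ is independent of $\bw$. It quotes $w_j$ while it holds an objection, and quotes $1$ otherwise. After each of the first $b-1$ rounds, the announced agency discards one objection if it has any. We call this step an appeal.

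\begin{lemma}[Layer formula]\label{lem:layer}
Let $y(S)=\Prob[k(S)<b]$. The objection rule has welfare $\sum_SM(S)y(S)$, and agency $j$ pays $\sum_{S\ni j}M(S)y(S)$ in expectation.
\end{lemma}

One draw of $k$ thus handles all levels at once. It remains to pass cheap sets often and expensive sets rarely.

\begin{lemma}[Screening certificate]\label{lem:screen}
Let $\rho\ge1$ and $\eta\ge0$. Suppose that for every $p\in[0,\infty)^m$ some random vector $k$ satisfies
\begin{enumerate}[label=\textup{(\roman*)}]
\item $y(S)\ge1/\rho$ whenever $p(S)<1/\rho$, and
\item $p(S)\,y(S)\le\eta$ whenever $p(S)>1$.
\end{enumerate}
Then $\VCH_b\ge\OPT/\rho-\eta$ on every instance with $m$ agencies.
\end{lemma}

\section{The limits of seeing only the bottleneck}\label{sec:hard}

Our hard instances have binary types. A set $S$ stands for the type that is zero on $S$ and one elsewhere.

\begin{definition}[Target--decoy mixture]
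Let $P_0$ and $P_1$ be distributions on subsets of $[m]$, with expectations $\E_0$ and $\E_1$, and let $0<\tau\le1/2$. The mixture has
\[F=\tau P_0+(1-\tau)P_1,\qquad q_j=\tau P_0[j\in S].\]
\end{definition}

Supplies exactly cover the targets, drawn from $P_0$. The decoys, drawn from $P_1$, will have more deficits. A protocol that cannot pass targets without passing some decoys spends its supplies on the decoys.

\begin{lemma}[Crowding out]\label{lem:crowd}
On a target--decoy mixture, $\OPT\ge\tau$. If a feasible protocol satisfies $\E_0u\le\alpha+\Lambda\E_1u$ with $\Lambda\ge0$, then for every $d>0$ its welfare is at most
\[\tau\alpha+(1+2\tau\Lambda)\Bigl(\frac{\tau\,\E_0|S|}{d}+P_1[|S|<d]\Bigr).\]
\end{lemma}

The next lemma supplies $\alpha$ and $\Lambda$ for every protocol. Quotes are arbitrary real numbers, yet $b$ rounds reveal little more than the waiting time for $b$ deficits.

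\begin{lemma}[Change of measure]\label{lem:change}
Let $\rho\ge1$ and $0<\pi<1/\rho$. Suppose each $j$ lies in $S$ independently, with probability $\pi$ under $P_0$ and $\rho\pi$ under $P_1$. For every $b$-round voucher protocol and every integer $N\ge1$,
\[\E_0u\le\Prob[\Bin(N,\pi)<b]+\rho^{-b}\Bigl(\frac{1-\pi}{1-\rho\pi}\Bigr)^{N}\E_1u.\]
\end{lemma}

\section{One-round vouchers}\label{sec:one}

Let $H$ be the binary entropy in nats. On the triangle $\mathcal T=\{(a,\kappa):0\le\kappa\le a\le1\}$ define
\[J(a,\kappa)=\kappa\ln\frac1a,\qquad
I(a,\kappa)=H(\kappa)-aH(\kappa/a)=\int_0^\kappa\ln\frac{1-x}{a-x}\,dx.\]
Both extend continuously by zero at the origin. For $\beta\in(0,\infty]$ put
\begin{equation}\label{eq:gamma}
\gamma(\beta)=\max\{J(a,\kappa):(a,\kappa)\in\mathcal T,\ I(a,\kappa)\le\beta\}.
\end{equation}

\begin{theorem}[Sharp one-round loss]\label{thm:one}
As $n=\min\{m,L\}\to\infty$,
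\[\GAP_1(m,L)=(1+o(1))\,\frac{m\,\gamma(L/m)}{\ln n}.\]
In particular, the ratio is $(1+o(1))L/\ln L$ if $L/m\to0$, and $(1+o(1))m/(e\ln m)$ if $L\ge H(1/e)\,m$.
\end{theorem}

The lower bound explains the formula. Give targets about $\ln m/\ln(1/a)$ random deficits and decoys about $\kappa m$. A decoy then costs $Jm/\ln m$ times as much as a target. If fewer than $am$ agencies approve, almost no target is served. If at least $am$ approve, a fraction at least about $e^{-Im}$ of the decoys is served. When $Im<L$, that is enough to exhaust the supplies.

The upper bound must handle unequal prices. It rests on a dual description of $\gamma$. Write $D(a\|a')$ for the Kullback--Leibler divergence between Bernoulli laws, and set $\Delta(\lambda)=\max_{\mathcal T}(\lambda J-I)$.

\begin{lemma}[The function $\gamma$]\label{lem:gamma}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\gamma(\beta)/\beta\to1$ as $\beta\downarrow0$. Also $\gamma(\beta)\le1/e$, with equality exactly when $\beta\ge H(1/e)$.
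\item $D(a\|a^\lambda)\le\Delta(\lambda)$ for all $a\in(0,1]$ and $\lambda>1$.
\item $\gamma(\beta)=\inf_{\lambda>1}(\beta+\Delta(\lambda))/\lambda$ for all $\beta\in(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Three one-round guarantees]\label{prop:three}
The following hold on every instance.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $\rho\ge e$, \ $\VCH_1\ge\OPT/\rho-\rho^{-\rho}$.
\item For $\lambda>1$, $\rho\ge2e$ and $t=\ln(\rho/2)$,
\[\VCH_1\ge\OPT/\rho-\exp\bigl(m\Delta(\lambda)+\lambda t+2\lambda\sqrt m-\lambda t\rho\bigr).\]
\item For $\eps\in(0,1)$ and $m\ge m_0(\eps)$, \ $\VCH_1\ge\dfrac{e\ln m}{(1+\eps)m}\,\OPT$.
\end{enumerate}
\end{proposition}

In all three, an agency approves with probability exponentially decreasing in its price. Parts (b) and (c) use the shared seed to cancel draws that are too generous.

\section{Independent lotteries with appeals}\label{sec:appeals}

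Let $\varphi(x)=x-1-\ln x$ on $[1,\infty)$, let $g=\varphi^{-1}$, and for $L\ge2$ put
\[\rho_b(L)=\frac{g(L/b)}{g((\ln L)/b)}.\]

\begin{definition}[Rationing equilibrium]
A \emph{rate vector} is a $\theta\in[0,\infty]^m$ with $\theta_j=\infty$ exactly when $q_j=0$. Its \emph{lottery} is the objection rule with independent $k_j\sim\Poi(\theta_j)$, where $\Poi(\infty)=\infty$. Let $W(\theta)$ be its welfare and $C_j(\theta)$ the expected payment of agency $j$. We call $\theta$ a \emph{rationing equilibrium} if $C_j(\theta)\le q_j$ for all $j$, with equality whenever $\theta_j>0$.
\end{definition}

In equilibrium no agency overspends, and an agency with spare supply never objects. Only private coins are used. The pass probability in Lemma~\ref{lem:layer} is $y(S)=\Psi(\theta(S))$, where
\[\Psi(x)=\Prob[\Poi(x)<b].\]
The key observation is that rescaled rates serve as prices in Lemma~\ref{lem:price}.

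\begin{lemma}[Rates as prices]\label{lem:rates}
Let $t>0$ and $\rho\ge1$ satisfy $\Psi(t)\ge1/\rho$ and $\rho t\ge b$. For every rate vector $\theta$,
\[\OPT\le\rho W(\theta)+\frac bt\,e^{-b\varphi(\rho t/b)}+\frac1t\sum_{j:q_j>0}\theta_j\bigl(q_j-C_j(\theta)\bigr).\]
\end{lemma}

The last sum vanishes in equilibrium.

\begin{theorem}[Welfare in equilibrium]\label{thm:lottery}
Every instance has a rationing equilibrium. If $\OPT\ge e^{-L}$, every rationing equilibrium satisfies
\[W(\theta)\ge(1-o(1))\,\frac{\OPT}{\rho_b(L)}\qquad(L\to\infty),\]
uniformly in $b$, $m$, $F$ and $\bq$.
\end{theorem}

No other use of the rounds has a better leading term when $m$ is unrestricted.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For all $b\ge1$ and $L\ge2$,
\[\GAP_b(\infty,L)\ge\frac{\rho_b(L)}{1+2/L+1/\ln L}.\]
Hence $\GAP_b(\infty,L)=(1+o(1))\rho_b(L)$ as $L\to\infty$, uniformly in $b$.
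\end{theorem}

\begin{corollary}[Rounds for a fixed ratio]
Fix $\rho>1$. As $L\to\infty$, the least $b$ with $\GAP_b(\infty,L)\le\rho$ is
\[(1+o(1))\,\frac{L}{\rho-1-\ln\rho}.\]
\end{corollary}

\begin{proof}
For fixed $c>0$ and $b=\lceil cL\rceil$, we have $\rho_b(L)\to g(1/c)$. This limit is below $\rho$ if $c>1/\varphi(\rho)$ and above $\rho$ if $c<1/\varphi(\rho)$. Finally, $\GAP_b$ is nonincreasing in $b$.
\end{proof}

Up to constants, $m$ and $L$ limit the loss in the same way.

\begin{theorem}[All parameters]\label{thm:all}
For $b\ge1$, $m\ge2$, $L\in[2,\infty]$ and $n=\min\{m,L\}$,
\[\GAP_b(m,L)=\Theta\Bigl(1+\frac{n}{b+\ln n}\Bigr),\]
with absolute implied constants.
\end{theorem}

\section{Learning, finite populations, and scope}\label{sec:learning}

Equilibrium rates depend on $F$, but agencies can obtain the guarantee without knowing $F$ or one another's supplies. Let $T$ people arrive independently from $F$. An agency with $q_j=0$ keeps rate $\infty$. Every other agency starts at $\theta_j^1=0$. After paying $x_j^i$ for person $i$, it sets
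\[\theta_j^{i+1}=\bigl(\theta_j^i+(x_j^i-q_j)/\sqrt T\bigr)_+.\]

\begin{proposition}[Tuning from own spending]\label{prop:learn}
Let $\overline W$ be the expected average welfare of this process. For $t$ and $\rho$ as in Lemma~\ref{lem:rates},
\[\OPT\le\rho\overline W+\frac bt\,e^{-b\varphi(\rho t/b)}+\frac{m}{2t\sqrt T}.\]
An agency with $q_j=0$ pays nothing. Any other agency has expected average payment at most $q_j+(1+\Psi^{-1}(q_j))/\sqrt T$.
\end{proposition}

On a fixed instance, the bound of Theorem~\ref{thm:lottery} and the supply constraints therefore hold in the limit $T\to\infty$. Our results have three limitations.

\begin{itemize}
\item \textbf{Full refunds.} An unredeemed voucher costs nothing, and supplies hold in expectation. Reservation costs and hard inventories are not modeled.
\item \textbf{No incentives.} Agencies follow the protocol, and recipients redeem only what raises their utility. A rationing equilibrium is a supply condition, and we make no strategic claim about it.
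\item \textbf{Bounded $m$.} For $b\ge2$ and a prescribed $m$, we determine the order of the loss but not its constant. We also do not know whether the shared seed in Proposition~\ref{prop:three}(b,c) is needed.
\end{itemize}

\section{Conclusion}

Local information causes two losses: help that is wasted, and help that goes to expensive cases. Vouchers remove the first. The second is a factor $\Theta(n/\ln n)$ in the worst case, where $n=\min\{m,\ln(1/\OPT)\}$, and $\Theta(n)$ rounds of bottleneck feedback reduce it to a constant. When agencies are many, independent rationing already has the best possible worst-case guarantee to leading order.

\begin{thebibliography}{9}

\bibitem[Balseiro et al.(2023)]{balseiro}
S.~R. Balseiro, H.~Lu, and V.~Mirrokni.
The best of many worlds: Dual mirror descent for online allocation problems.
\emph{Operations Research}, 71(1), 2023.

\bibitem[Boyle et al.(2015)]{boyle}
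B.~D. Boyle, J.~Ren, J.~M. Walsh, and S.~Weber.
Interactive scalar quantization for distributed resource allocation.
arXiv:1505.04202, 2015.

\bibitem[Cohen(1997)]{cohen}
E.~Cohen.
Size-estimation framework with applications to transitive closure and reachability.
\emph{Journal of Computer and System Sciences}, 55(3), 1997.

\bibitem[Cohen and Kaplan(2007)]{cohenkaplan}
E.~Cohen and H.~Kaplan.
Summarizing data using bottom-$k$ sketches.
In \emph{Proceedings of PODC}, 2007.

\bibitem[Elmachtoub and Shi(2023)]{elmachtoub}
A.~N. Elmachtoub and J.~Shi.
The power of static pricing for reusable resources.
arXiv:2302.11723, 2023.

\bibitem[Essaidi(2026)]{essaidi}
M.~Essaidi.
Approximating optimal welfare in complementary allocation under decentralized information.
arXiv:2609.14301, 2026.

\bibitem[Kelly(1986)]{kelly}
F.~P. Kelly.
Blocking probabilities in large circuit-switched networks.
\emph{Advances in Applied Probability}, 18(2), 1986.

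\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Objections and prices}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Let a feasible allocation $X$ give utility $u$. Then
\begin{equation}\label{eq:layers}
u=\int_0^1\ind\{\mu\le u\}\,d\mu,\qquad
(u-w_j)_+=\int_0^1\ind\{j\in S^\mu(\bw),\ \mu\le u\}\,d\mu.
\end{equation}
Put $z_S=\int_0^1\Prob[S^\mu(\bw)=S,\ \mu\le u]\,d\mu\in[0,M(S)]$. Then $\E u=\sum_Sz_S$. Since $X_j\ge(u-w_j)_+$, we also have $\sum_{S\ni j}z_S\le q_j$. In particular $z_S=0$ if $p(S)=\infty$. Summing over the other sets,
\[\sum_Sz_S=\sum_Sz_S\,p(S)+\sum_Sz_S(1-p(S))\le p\cdot\bq+\sum_SM(S)(1-p(S))_+.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Form the multiset with $k_j$ copies of $w_j$ for each $j$, together with infinitely many copies of $1$. By induction, the lowest quote in round $i$ is its $i$th smallest element. So $u$ is its $b$th smallest element. For $\mu\in(0,1]$, this gives $u\ge\mu$ exactly when $k(S^\mu(\bw))<b$. Take expectations in \eqref{eq:layers} and use the independence of $k$ and $\bw$.
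\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Capping each $k_j$ at $b$ does not change $y$. By Lemma~\ref{lem:layer}, finding the best feasible distribution on $\{0,\dots,b\}^m$ is a finite linear program. It is feasible because $k=(b,\dots,b)$ pays nothing, and the shared seed implements any solution. By duality, for some $p\in[0,\infty)^m$ its value is
\[p\cdot\bq+\max_k\sum_SM(S)\,\ind\{k(S)<b\}\,(1-p(S)).\]
Bound the maximum from below by the average over the random $k$ assumed for this $p$. For every $S$,
\[y(S)(1-p(S))\ge\frac{(1-\rho p(S))_+}{\rho}-\eta.\]
This follows from (i) if $p(S)<1/\rho$, from (ii) if $p(S)>1$, and from nonnegativity of the left side otherwise. The value is therefore at least
\[\frac1\rho\Bigl(\rho p\cdot\bq+\sum_SM(S)(1-\rho p(S))_+\Bigr)-\eta.\]
Apply Lemma~\ref{lem:price} with prices $\rho p$.
\end{proof}

\subsection{Targets and decoys}

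\begin{proof}[Proof of Lemma~\ref{lem:crowd}]
For each $S$ with $F(S)>0$, top up every coordinate in $S$ by $\tau P_0(S)/F(S)\le1$. Agency $j$ spends $q_j$, and welfare is at least $\tau$.

In a voucher protocol, the agencies together pay $u|S|$ for type $S$. Adding the supply constraints gives $(1-\tau)\E_1[u|S|]\le\tau\E_0|S|$. Since $u\le u|S|/d+\ind\{|S|<d\}$,
\[(1-\tau)\E_1u\le\frac{\tau\,\E_0|S|}d+P_1[|S|<d].\]
Finally, $\tau\le1/2$ gives $\tau\E_0u+(1-\tau)\E_1u\le\tau\alpha+(1+2\tau\Lambda)(1-\tau)\E_1u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
The inequality is linear in $u$, so fix the seed. We simulate the protocol by inspecting coordinates one at a time.

Given the earlier announcements, agency $j$ has two possible quotes in the current round, one for $j\in S$ and one for $j\notin S$. Call it \emph{settled} if these agree or if its coordinate has already been inspected, in any round. The \emph{estimate} of a settled agency is its true quote. The estimate of any other agency is the smaller of its two quotes. Estimates never exceed true quotes.

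Select the agency with the lowest estimate, breaking ties by index. If it is settled, we have found the lowest quote and who made it, and the round ends. Otherwise inspect its coordinate and select again. If an inspection confirms the smaller quote, the same agency is selected and the round ends. So at most $b$ inspections in total confirm the smaller quote. After round $b$ the answers determine $u$.

Call an inspection \emph{direct} if the smaller quote belongs to the case $j\in S$, and \emph{reversed} otherwise. At most $b$ direct inspections find a deficit, and at most $b$ reversed inspections find none. Adjoin infinitely many independent dummy coordinates, deficient with probability $\pi$ under $P_0$ and $\rho\pi$ under $P_1$. After the simulation, inspect dummies until exactly $b$ direct inspections have found a deficit, counting these inspections as direct. Let $K$ be the total number of direct inspections.

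Every inspection reads a fresh coordinate, and the past determines whether it is direct. The direct answers are therefore independent Bernoulli trials, stopped at the $b$th deficit. Hence
\[P_0[K>N]=\Prob[\Bin(N,\pi)<b].\]
A complete record of answers has $i\ge b$ deficits and $i'\le(K-b)+b=K$ non-deficits. If $K\le N$, the ratio of its probabilities under $P_0$ and $P_1$ is
\[\rho^{-i}\Bigl(\frac{1-\pi}{1-\rho\pi}\Bigr)^{i'}\le\rho^{-b}\Bigl(\frac{1-\pi}{1-\rho\pi}\Bigr)^{N}.\]
Sum $u$ over these records, and use $u\le1$ on the event $K>N$.
\end{proof}

\subsection{One round}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
(a) The integrand defining $I$ is at least $\ln(1/a)$, strictly so when $x>0$ and $a<1$. Thus $I\ge J$, with equality only where both vanish. At $a=1/2$ we have $I/J\to1$ as $\kappa\downarrow0$. These two facts give $\gamma(\beta)/\beta\to1$. Next, $J\le a\ln(1/a)\le1/e$, and $J=1/e$ only at $(1/e,1/e)$. There $I=H(1/e)$.

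(b) The case $a=1$ is clear. For $a<1$, expand
\begin{equation}\label{eq:I}
I(a,\kappa)=(a-\kappa)\ln(a-\kappa)-(1-\kappa)\ln(1-\kappa)-a\ln a.
\end{equation}
Take $\kappa=(a-a^\lambda)/(1-a^\lambda)\in(0,a)$. Then $1-\kappa=(1-a)/(1-a^\lambda)$ and $a-\kappa=a^\lambda(1-\kappa)$. Substitution gives
\[\lambda J-I=(1-\lambda)a\ln a+(1-a)\ln\frac{1-a}{1-a^\lambda}=D(a\|a^\lambda).\]

(c) If $I\le\beta$, then $J\le(\beta+\Delta(\lambda))/\lambda$. So $\gamma(\beta)$ is at most the infimum. For $\beta\ge H(1/e)$, the reverse inequality follows from $\Delta(\lambda)\le\lambda/e$ by letting $\lambda\to\infty$.

Let $\beta<H(1/e)$. We first show that $\lambda J-I$ has a unique maximizer for each $\lambda>1$. The maximum is positive because $I/J\to1$ as above. So a maximizer has $\kappa>0$ and $a<1$. It also has $\kappa<a$, since $\partial_\kappa I\to\infty$ as $\kappa\uparrow a$. It is therefore a stationary point. With $r=\kappa/a\in(0,1)$, differentiating \eqref{eq:I} in $a$ and in $\kappa$ gives
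\[\lambda r=-\ln(1-r),\qquad a^{\lambda-1}(1-ra)=1-r.\]
The first equation determines $r$, because $-\ln(1-r)/r$ is strictly increasing. The left side of the second is strictly log-concave in $a$, and $a=1$ is a solution. So it has at most one solution in $(0,1)$.

By uniqueness and compactness, the maximizer is continuous in $\lambda$. As $\lambda\downarrow1$, its limit points maximize $J-I$, so its value of $I$ tends to $0$. As $\lambda\to\infty$, its limit points maximize $J$, so its value of $I$ tends to $H(1/e)$. For some $\lambda$ the maximizer therefore has $I=\beta$. At that point $(\beta+\Delta(\lambda))/\lambda=J\le\gamma(\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
We verify the hypotheses of Lemma~\ref{lem:screen}. Given prices $p$ and a parameter $t\ge1$, let $a_j=e^{-t\rho p_j}$. Let $A$ contain each $j$ independently with probability $a_j$, and call its law $P$. Then
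\[P[S\subseteq A]=e^{-t\rho p(S)},\]
which exceeds $e^{-t}$ when $p(S)<1/\rho$. We set $k_j=\ind\{j\notin A\}$ unless the draw is \emph{cancelled}, in which case $k_j=1$ for all $j$. The empty set always passes. For $S\ne\emptyset$, $y(S)$ is the probability that $S\subseteq A$ and the draw is not cancelled. We will use $xe^{-cx}\le e^{-c}$ for $x,c\ge1$.

(a) Take $t=\ln\rho$ and never cancel. Then (i) holds, and (ii) holds with $\eta=e^{-t\rho}=\rho^{-\rho}$.

(b) Let $Q$ be the product law with inclusion probabilities $a_j^\lambda$. Cancel when
\[\ln\frac{P(A)}{Q(A)}>h:=m\Delta(\lambda)+\lambda t+2\lambda\sqrt m.\]
For $S\ne\emptyset$ this gives $y(S)\le e^hQ[S\subseteq A]=e^{h-\lambda t\rho p(S)}$. So (ii) holds with $\eta=e^{h-\lambda t\rho}$.

For (i), write $\ln(P(A)/Q(A))=\sum_jY_j$. Here $Y_j=(\lambda-1)\ln(1/a_j)$ if $j\in A$. Otherwise $Y_j=\ln\frac{1-a_j}{1-a_j^\lambda}\in[-\ln\lambda,0]$. Under $P$ the $Y_j$ are independent, and by Lemma~\ref{lem:gamma}(b),
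\[\E Y_j=D(a_j\|a_j^\lambda)\in[0,\Delta(\lambda)],\qquad
\E Y_j^2\le\lambda^2a_j\ln^2a_j+\ln^2\lambda\le2\lambda^2.\]
Let $p(S)<1/\rho$ and condition on $S\subseteq A$. The terms with $j\in S$ sum to $(\lambda-1)t\rho p(S)\le\lambda t$. The other terms keep their law. By Chebyshev's inequality, their sum exceeds $m\Delta(\lambda)+2\lambda\sqrt m$ with probability at most $1/2$. Hence $y(S)\ge e^{-t}/2=1/\rho$.

(c) Take $\rho=(1+\eps)m/(e\ln m)$ and $t=\ln(\eps\rho/3)=(1+o(1))\ln m$. Cancel when $p(A)>1$, so that (ii) holds with $\eta=0$. Since $xe^{-cx}\le1/(ec)$,
\[\E\,p(A)=\sum_jp_je^{-t\rho p_j}\le\frac m{et\rho}=\frac{1+o(1)}{1+\eps}.\]
Let $p(S)<1/\rho$. For large $m$, Markov's inequality gives $p(A\setminus S)\le1-1/\rho$ with probability at least $\eps/3$. This event is independent of $S\subseteq A$, and it rules out cancellation. So $y(S)\ge e^{-t}\eps/3=1/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
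By passing to subsequences, we may assume $L/m\to\beta\in[0,\infty]$.

\paragraph{Upper bound for $0<\beta<\infty$.}
Here $\ln n\sim\ln m$. Fix $\lambda>1$ and $\eps>0$, and take
\[\rho=(1+\eps)\,\frac{\beta+\Delta(\lambda)}\lambda\cdot\frac m{\ln m}\]
in Proposition~\ref{prop:three}(b). Since $t\sim\ln m$, the error term is at most $e^{-(1+\eps)\beta m+o(m)}$. This is negligible against $\OPT/\rho\ge e^{-\beta m-o(m)}$. So $\GAP_1(m,L)\le(1+o(1))\rho$. Let $\eps\downarrow0$ and optimize $\lambda$ by Lemma~\ref{lem:gamma}(c).

\paragraph{Lower bound for $0<\beta<\infty$.}
Fix $0<\kappa\le a<1$ with $I=I(a,\kappa)<\beta$. Use the mixture with $\tau=e^{-L}$ in which $P_0$ and $P_1$ are uniform on the sets of sizes
\[s=\Bigl\lceil\frac{\ln m}{\ln(1/a)}\Bigr\rceil\quad\text{and}\quad d=\lfloor\kappa m\rfloor,\]
respectively. Let $A\subseteq[m]$. If $|A|<am$, then $P_0[S\subseteq A]\le a^s\le1/m$. Otherwise, by Stirling's formula,
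\[P_1[S\subseteq A]\ge\binom{\lceil am\rceil}{d}\Big/\binom md=e^{-Im+o(m)}=:\frac1\Lambda.\]
In both cases $P_0[S\subseteq A]\le1/m+\Lambda P_1[S\subseteq A]$.

Fix the seed of a one-round protocol. The voucher of agency $j$ is $1$ if $j\notin S$, and some constant $c_j$ if $j\in S$. Thus
\[u=\int_0^1\ind\bigl\{S\subseteq\{j:c_j\ge\mu\}\bigr\}\,d\mu.\]
Integrating over $\mu$ and the seed gives $\E_0u\le1/m+\Lambda\E_1u$. Since $\tau\Lambda\to0$, Lemma~\ref{lem:crowd} yields
\[\frac{\VCH_1}{\OPT}\le\frac1m+(1+o(1))\frac sd=(1+o(1))\frac{\ln m}{J(a,\kappa)\,m}.\]
The supremum of $J$ under $I<\beta$ is $\gamma(\beta)$, because lowering $\kappa$ slightly lowers $I$ strictly.

\paragraph{The case $\beta=\infty$.}
Eventually $n=m$ and $\gamma(L/m)=1/e$. The upper bound is Proposition~\ref{prop:three}(c). The lower bound follows from $\GAP_1(m,L)\ge\GAP_1(m,m)$ and $\gamma(1)=1/e$.

\paragraph{The case $\beta=0$.}
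Eventually $n=L$, and $m\gamma(L/m)\sim L$. With $\rho=(1+\eps)L/\ln L$ we have $\rho^{-\rho}=e^{-(1+\eps-o(1))L}$, so Proposition~\ref{prop:three}(a) gives the upper bound. Adding an agency with $w_j\equiv1$ changes neither $\OPT$ nor $\VCH_1$. For each fixed $\beta'>0$, therefore,
\[\GAP_1(m,L)\ge\GAP_1(\lfloor L/\beta'\rfloor,L)\ge(1-o(1))\,\frac{\gamma(\beta')}{\beta'}\cdot\frac L{\ln L}.\]
Let $\beta'\downarrow0$ and use Lemma~\ref{lem:gamma}(a).
\end{proof}

\subsection{Appeals}

The function $g$ is increasing and concave, with $g(0)=1$. Together with $\varphi(1+x)\le x\le\varphi(2+2x)$, this gives
\begin{equation}\label{eq:g}
1+x\le g(x)\le2+2x,\qquad g(cx)\le c\,g(x)\quad(c\ge1).
\end{equation}
We also use the Poisson Chernoff bound
\begin{equation}\label{eq:chernoff}
\Prob[\Poi(x)\le b]\le e^{-x}(ex/b)^b=e^{-b\varphi(x/b)}\qquad(x\ge b).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rates}]
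By Lemma~\ref{lem:layer},
\[\sum_{j:q_j>0}\theta_jC_j(\theta)=\sum_{S:\theta(S)<\infty}M(S)\,\theta(S)\Psi(\theta(S)).\]
Put $f(x)=x\Psi(x)/t+(1-x/t)_+$. Lemma~\ref{lem:price} with $p=\theta/t$ gives
\[\OPT\le\frac1t\sum_{j:q_j>0}\theta_j(q_j-C_j(\theta))+\sum_{S:\theta(S)<\infty}M(S)f(\theta(S)).\]
We bound $f$ on three ranges. If $x\le t$, then $f(x)\le1\le\rho\Psi(t)\le\rho\Psi(x)$. If $t<x\le\rho t$, then $f(x)=x\Psi(x)/t\le\rho\Psi(x)$. If $x>\rho t$, then \eqref{eq:chernoff} gives
\[tf(x)=x\Psi(x)=\sum_{i=1}^bi\,\Prob[\Poi(x)=i]\le b\,e^{-b\varphi(\rho t/b)}.\]
So $f\le\rho\Psi+(b/t)e^{-b\varphi(\rho t/b)}$ everywhere. Sum against $M$, which has total mass one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lottery}]
For existence, fix $\theta_j=\infty$ where $q_j=0$. Over the remaining coordinates $\theta_j\ge0$, minimize
\[\Phi(\theta)=\sum_{j:q_j>0}q_j\theta_j+\sum_{S:\theta(S)<\infty}M(S)\int_{\theta(S)}^\infty\Psi(x)\,dx.\]
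This function is continuously differentiable and coercive, so a minimizer exists. Since $\partial_j\Phi=q_j-C_j(\theta)$, the first-order conditions are exactly the equilibrium conditions.

For the guarantee, fix $\eps\in(0,1/2)$ and put
\[t_0=b\,g\Bigl(\frac{\ln L}b\Bigr),\qquad t=(1-\eps)t_0\ge\frac b2,\qquad\rho=\frac{1+\eps}{1-\eps}\,\rho_b(L).\]
By \eqref{eq:g}, $\rho t/b=(1+\eps)g(L/b)\ge g((1+\eps)L/b)$. We claim that $\Psi(t)\ge1/\rho$ for all $b$ once $L\ge L_0(\eps)$. Lemma~\ref{lem:rates} then gives
\[\OPT\le\rho W(\theta)+2e^{-(1+\eps)L}\le\rho W(\theta)+2e^{-\eps L}\OPT,\]
which proves the theorem.

Suppose first that $b\ge\ln^2L$. Then $t_0/b\le g(1/\ln L)\to1$, so $t\le(1-\eps/2)b$ for large $L$. Chebyshev's inequality gives $\Psi(t)\ge1-4/(\eps^2b)$, which tends to one. Since $\rho\ge1+\eps$, the claim holds.

Suppose next that $b<\ln^2L$. Let $t'=b\,g((1-\eps)(\ln L)/b)$. By \eqref{eq:g}, $t\le t'\le t_0\le4\ln^2L$ and $\rho\ge L/t_0$. Using $b!\le e\sqrt b\,(b/e)^b$,
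\[\Psi(t)\ge\Prob[\Poi(t')=b-1]=\frac b{t'}\cdot\frac{e^{-t'}(t')^b}{b!}\ge\frac{e^{-b\varphi(t'/b)}}{e\,t'}=\frac{L^{-(1-\eps)}}{e\,t'}.\]
Hence $\rho\Psi(t)\ge L^\eps/(16e\ln^4L)$, which exceeds one for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\rho=\rho_b(L)$, $t=b\,g((\ln L)/b)$ and $\tau=e^{-L}$. Then
\[b\varphi(t/b)=\ln L,\qquad b\varphi(\rho t/b)=L.\]
Use the mixture of the product laws in Lemma~\ref{lem:change}, with $\pi=m^{-1/2}$ and $N=\lceil t/\pi\rceil$. Let $m\to\infty$ with $b$ and $L$ fixed. The coefficients in that lemma satisfy
\[\alpha\to\Psi(t)\le\frac1L,\qquad
\Lambda\to\rho^{-b}e^{(\rho-1)t}=e^{b\varphi(\rho t/b)-b\varphi(t/b)}=\frac{e^L}L,\]
where the inequality is \eqref{eq:chernoff}. Fix $\delta\in(0,1)$ and take $d=(1-\delta)\rho\pi m$. Then $\E_0|S|/d=1/((1-\delta)\rho)$, and $P_1[|S|<d]\to0$ because $\pi m\to\infty$. Apply Lemma~\ref{lem:crowd} and let $\delta\downarrow0$:
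\[\limsup_{m\to\infty}\frac{\VCH_b}{\OPT}\le\frac1L+\frac{1+2/L}\rho.\]
Finally, \eqref{eq:g} gives $\rho\le L/\ln L$, so $1/L\le1/(\rho\ln L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We prove the two bounds separately.

\paragraph{Upper bound.}
By \eqref{eq:g}, $\rho_b(L)\le2(b+L)/(b+\ln L)$. So Theorem~\ref{thm:lottery} settles the case $n=L$ for $L$ above an absolute constant. Smaller $L$ follow because $\GAP_b$ is nondecreasing in $L$.

For $n=m$, let $\rho=1+(m-1)/b$. Given prices $p$, take $k_j=\lfloor b\rho p_j\rfloor$. If $p(S)<1/\rho$, then $k(S)<b$. Conversely, if $k(S)<b$, then $b\rho p(S)\le b-1+m=b\rho$, so $p(S)\le1$. Lemma~\ref{lem:screen} with $\eta=0$ gives
\[\GAP_b(m,\infty)\le1+\frac{m-1}b.\]
Proposition~\ref{prop:three}(c), with this bound for small $m$, also gives $\GAP_b(m,\infty)=O(m/\ln m)$. The smaller of the two bounds is $O(1+m/(b+\ln m))$.

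\paragraph{Lower bound.}
Let $\rho=n/(512(b+\ln n))$. Since $\GAP_b\ge1$, we may assume $\rho\ge1$, and hence $n\ge512$. Use the mixture of the product laws in Lemma~\ref{lem:change}, with
\[\pi=\frac1{2\rho},\qquad\tau=e^{-n/32},\qquad N=\Bigl\lceil\frac n{32}\Bigr\rceil,\qquad d=\frac m4.\]
Then $e^{-L}\le\tau\le1/n\le1/\rho$. Since $N\pi\ge8(b+\ln n)$, the Chernoff bound gives $\alpha\le e^{-N\pi/8}\le1/\rho$. Decoy coordinates are fair coins, so $\Lambda\le2^N\le2/\tau$. Hoeffding's inequality gives $P_1[|S|<d]\le e^{-m/8}\le\tau^2\le\tau/\rho$. Also $\E_0|S|/d=2/\rho$. By Lemma~\ref{lem:crowd},
\[\VCH_b\le\frac\tau\rho+5\cdot\frac{3\tau}\rho\le\frac{16}\rho\,\OPT.\qedhere\]
\end{proof}

\subsection{Learning}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
An agency with rate $\infty$ always issues $c_j=w_j$, so it pays nothing. Fix $j$ with $q_j>0$ and write $\xi_i=(x_j^i-q_j)/\sqrt T$. Then $\xi_i^2\le1/T$. Given the past, $\xi_i$ has mean $(C_j(\theta^i)-q_j)/\sqrt T$.

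Sum the inequalities $(\theta_j^{i+1})^2\le(\theta_j^i)^2+2\theta_j^i\xi_i+1/T$ and take expectations. This gives
\[\frac1T\sum_{i=1}^T\E\bigl[\theta_j^i\,(q_j-C_j(\theta^i))\bigr]\le\frac1{2\sqrt T}.\]
Averaging Lemma~\ref{lem:rates} over $\theta^1,\dots,\theta^T$ proves the welfare bound.

For the payments, let $\bar\theta=\Psi^{-1}(q_j)\ge0$ and $Z_i=(\theta_j^i-\bar\theta)_+$. Then $Z_{i+1}^2\le(Z_i+\xi_i)^2$. If $Z_i>0$, then $C_j(\theta^i)\le\Psi(\theta_j^i)\le q_j$, so $\E[Z_i\xi_i]\le0$. Hence $\E Z_{T+1}^2\le1$ and $\E\theta_j^{T+1}\le\bar\theta+1$. The update also gives $\sum_i\xi_i\le\theta_j^{T+1}$. Take expectations and divide by $\sqrt T$.
\end{proof}

\end{document}
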